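\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\vecop}{\operatorname{vec}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Posterior Consistency of the Bayesian Sparse Kronecker Product Decomposition: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor regressions with continuous and binary outcomes can be fitted by placing shrinkage priors on the factors of a Kronecker decomposition. Wang and Huang (2025) state that the resulting posterior is strongly consistent in low and high dimensions. Their theorem cannot be proved as stated: even after a misprint is corrected, its low-dimensional case is false, and its high-dimensional hypotheses contradict each other. We give a corrected theorem with one elementary proof for both regimes. It covers both response types and a fixed or inverse-Wishart latent covariance. The proof uses the Cauchy--Schwarz inequality, a Laplace transform of the prior, and the fact that a heavy-tailed prior charges few directions. Counterexamples show that none of the added conditions can be deleted.
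\end{abstract}

\noindent\textbf{keywords:} Bayesian tensor regression; compressible prior; mixed-type responses; posterior consistency; remote contiguity

\section{Introduction}

Imaging studies often regress several clinical outcomes, some continuous and some binary, on an array with more entries than there are subjects. \citet{wu} reduce the dimension by a sparse Kronecker product decomposition (SKPD). \citet{wh}, henceforth WH, give its factors the three-parameter beta-normal (TPBN) priors of \citet{acd}. Their main result, Theorem~3.2, asserts almost sure posterior consistency.

Earlier results treat parts of this model. \citet{gqd} study tensor regression with a scalar response. \citet{adl} and \citet{sl} study shrinkage priors in linear regression, and WH model their conditions on those of \citet{bg} for multivariate Gaussian responses. The closest arguments are those of \citet{wbh22,wbh25} for mixed responses and vector predictors. The first of these papers repairs a step of Bai and Ghosh by means of estimates for slowly varying functions. WH defer their own proof to a supplement that was not available to us, and we know of no other proof for the Kronecker model.

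We show that the theorem of WH needs further hypotheses, and we prove it with them. The framework is that of \citet{schwartz} and \citet{bsw}, in the form that \citet{kleijn} calls remote contiguity. Three observations make it short here. First, all responses are generated from one latent Gaussian vector, so the only likelihood calculation is Gaussian. Second, the prior mass near the truth can be read off a Laplace transform that factorizes over rows. Third, vectors with independent heavy-tailed entries are nearly sparse relative to their own norm \citep{aum,gcd}. This property does not depend on scale, so it passes to a product of two factors. We need no P\'olya--Gamma variables, preliminary estimators, likelihood expansions or slowly varying functions.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:theory} states the results. Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:disc} lists what is not covered. The proofs are in the Supplementary material at the end.

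\section{Bayesian SKPD}\label{sec:model}

\subsection{Tensor model with mixed-type responses}

After an isometric rearrangement of entries, the $i$th tensor predictor is a $p\times d$ matrix $X_i$. An $R$-term Kronecker coefficient becomes $C_k=A_kB_k^\top$, with $A_k\in\Real^{p\times R}$ and $B_k\in\Real^{d\times R}$. Further covariates $z_i\in\Real^q$ have coefficients $\gamma_k$. Put
\[
w_i=(\vecop X_i,z_i),\qquad \theta_k=(\vecop C_k,\gamma_k),\qquad
\Theta_{ik}=w_i^\top\theta_k+u_{ik}
\]
for $i\le n$ and $k\le K$, where the vectors $(u_{ik})_k$ are independent $N_K(0,\Sigma)$. Given $\Theta$, the responses are independent. A continuous $y_{ik}$ is $N(\Theta_{ik},1)$, and a binary $y_{ik}$ has log-odds $\Theta_{ik}$.

The design matrix $W$, with rows $w_i^\top$, is either deterministic or random with a law free of the parameters. The data are $\D=(W,(y_{ik}))$. A subscript $0$ marks true values. The numbers $K,R$ and the positive definite matrix $\Sigma_0$ are fixed, while $p,d,q$ and the true coefficients may vary with $n$.

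When one response is under discussion we drop $k$, write $y\in\Real^n$ for its values, and put $s=\Sigma_{kk}$ and $\mu=\E(y\mid W)$. Then $\mu_i=w_i^\top\theta$ in the continuous case and $\mu_i=F_s(w_i^\top\theta)$ in the binary case. Here $F_s$ is the distribution function of $\Lambda+\sqrt s\,g$, for independent standard logistic $\Lambda$ and standard normal $g$.

\subsection{Prior and posterior}

Number the blocks $\gamma_k,A_k,B_k$ by $\ell=0,1,2$. They have $N_0=q$, $N_1=p$ and $N_2=d$ rows; let $N=p+d+q$. Under the TPBN prior all rows are independent. Integrating out the upper level of the gamma hierarchy, a row of block $\ell$ has the law of
\begin{equation}\label{row}
\sqrt{\tau_\ell\lambda}\;g,\qquad g\sim N(0,I),\qquad
\lambda\text{ with density}\propto\lambda^{u_\ell-1}(1+\lambda)^{-a_\ell-u_\ell},
\end{equation}
with $g$ and $\lambda$ independent. The matrix $\Sigma$ is either fixed at $\Sigma_0$ or given an independent, proper inverse-Wishart prior that does not depend on $n$. We write $\vartheta$ for the whole parameter, $\Pi$ for its prior, and $\Pi(\cdot\mid\D)$ for the posterior given all $K$ responses.

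\section{Theoretical Properties}\label{sec:theory}

\subsection{Identifiability issue}

The theorem of WH assumes the following conditions.

\medskip\noindent\textbf{Regularity conditions}
\begin{itemize}
\item[(C1)] The entries of $A_0$, $B_0$ and $\gamma_0$ are uniformly bounded.
\item[(C2)] The operator norms of $A_0$ and $B_0$ are nonzero and bounded.
\item[(C3)] $a_\ell,u_\ell\in(0,1)$ are fixed, and $\tau_\ell=o(N_\ell^{-1}n^{-\rho_\ell})$ for some $\rho_\ell>0$.
\end{itemize}

It also assumes one of two design conditions. Condition~(L) asks that $pd$ and $q$ be $o(n)$, and that the normalized Gram matrices of the $\vecop X_i$ and of the $z_i$ each have eigenvalues bounded away from $0$ and $\infty$. Condition~(H) lets $pd$ and $q$ exceed $n$, with logarithms $O(n^\alpha)$ for some $\alpha<1$. It asks that the true supports have sizes $o(n/\log pd)$ and $o(n/\log q)$, and it imposes eigenvalue bounds on sets of fewer than $n$ covariates.

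The printed conclusion is that the posterior mass \emph{inside} each $\varepsilon$-ball about the truth tends to zero. This is evidently a misprint for the mass outside. The corrected assertion still fails under (L), because different parameters can generate indistinguishable data (Example~\ref{ex:id}) and because the prior can overwhelm the data (Example~\ref{ex:small}). Condition~(H) has a different defect.

\begin{proposition}\label{prop:empty}
If $q>n$, the normalized Gram matrix of the $z_i$ cannot have eigenvalues bounded away from $0$ and $\infty$ along every sequence of index sets of size less than $n$. Thus conditions {\rm(H$'$1)} and {\rm(H$'$2)} of WH are incompatible.
\end{proposition}

Holding the index sets fixed as $n$ grows is no remedy, since the last two covariates could then be nearly equal. We therefore impose the eigenvalue bounds one direction at a time, with high probability, as is done in compressed sensing \citep{cdd}.

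\subsection{Posterior consistency}

Let $k_\ell$ be the largest number of nonzero rows in a true block of type $\ell$, and put
\[
\kappa_n=\sum_{\ell=0}^2\bigl\{k_\ell\log(1/\tau_\ell)+N_\ell(n\tau_\ell)^{a_\ell}\bigr\}.
\]

\noindent\textbf{Condition (P)}
\begin{itemize}
\item[] There are integers $m=m_n$ with $\kappa_n=o(m)$ and $m\log(e+N/n)=o(n)$.
\end{itemize}

Such $m$ exist exactly when $\kappa_n\log(e+N/n)=o(n)$. Under (L) and (C3) we have $N_\ell(n\tau_\ell)^{a_\ell}\le N_\ell^{1-a_\ell}n^{a_\ell}=o(n)$, so (P) adds only $k_\ell\log(1/\tau_\ell)=o(n)$.

Call a vector $(\vecop V,v_z)$ \emph{sparse} if $V$ has rank at most $2R$, and the nonzero rows of $V$, nonzero columns of $V$ and nonzero entries of $v_z$ each number at most $2m$. Fix a constant $\sigma\ge1$, and call an event \emph{typical} if its probability is at least $1-e^{-n/\sigma}$. The next conditions are required for all large $n$.

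\medskip\noindent\textbf{Condition (D)}
\begin{itemize}
\item[(D1)] For each unit vector $v$, typically $\|Wv\|^2\le\sigma n$.
\item[(D2)] For each sparse unit vector $v$, typically $\|Wv\|^2\ge n/\sigma$.
\end{itemize}

Conditionally on a design satisfying (L), (D1) is automatic, and (D2) adds only that the lower eigenvalue bound holds for $X_i$ and $z_i$ jointly.

\medskip\noindent\textbf{Condition (B)}, for a binary response only
\begin{itemize}
\item[(B1)] For each sparse unit vector $v$, typically $|w_i^\top v|\ge1/\sigma$ for at least $n/\sigma$ indices $i$.
\item[(B2)] $\|\gamma_0\|$ is bounded.
\item[(B3)] If $\Sigma$ is not fixed, then for each $\delta_0>0$ there is $c_*>0$ such that, for every parameter with $|s-s_0|>\delta_0$, we have $\|\mu-\mu_0\|^2\ge c_*n$ with probability at least $1-e^{-c_*n}$.
\end{itemize}

Conditions (B1) and (B2) keep the link from saturating. Condition (B3) says that the design identifies the latent variance, a known difficulty for unreplicated binary data \citep[Section~2.2]{gory}. The design conditions can be met in any dimension.

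\begin{proposition}\label{prop:design}
Let the $w_i$ be i.i.d., with $\E\exp\{(w_i^\top v)^2/M\}\le2$ and $\E(w_i^\top v)^2\ge1/M$ for all unit $v$ and some constant $M$. Then the bounds in {\rm(D1)}, {\rm(D2)} and {\rm(B1)} hold for all unit $v$. If also the $w_i$ are centred Gaussian and $\|\theta_0\|$ is bounded away from $0$ and $\infty$, then {\rm(B3)} holds.
\end{proposition}

\begin{theorem}\label{thm:main}
Assume {\rm(C1)--(C3)}, {\rm(P)} and {\rm(D)}. Consider any one of the $K$ responses, and assume {\rm(B)} if it is binary. Then, for every $\varepsilon>0$,
\[
\Pi(\|C-C_0\|_F>\varepsilon\mid\D)\to0
\quad\text{and}\quad
\Pi(\|\gamma-\gamma_0\|>\varepsilon\mid\D)\to0
\qquad\text{a.s.}
\]
If the response is continuous, $\Sigma$ is fixed and {\rm(D2)} holds for all unit vectors, then {\rm(P)} may be weakened to $\kappa_n=o(n)$.
\end{theorem}

The choice $\tau_\ell=n^{-1}N_\ell^{-1/a_\ell}$ satisfies (C3) and gives $\kappa_n=o(n)$ for all the dimensions and support sizes allowed in (H). The last assertion therefore covers that entire range. For binary responses the entire range is not attainable, by Example~\ref{ex:log}.

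\section{Counterexamples}\label{sec:ex}

Unless stated otherwise, $K=R=p=d=q=1$, $\Sigma=1$ is fixed, $a_\ell=u_\ell=1/2$, $\tau_\ell=n^{-2}$ and $C_0=1$. The observations are i.i.d., and $\xi,\xi_1,\xi_2,\dots$ are independent random signs. Examples \ref{ex:id} and \ref{ex:small} satisfy (L) almost surely, as well as (C1)--(C3). In them $\E w_iw_i^\top$ is nonsingular, so the quadratic criterion $Q$ of WH has a unique maximizer, as they require.

\begin{example}[Conditions (D2) and (B)]\label{ex:id}
Each case gives two truths, separated by at least a constant, whose data laws have total variation distance tending to zero. The posterior cannot be consistent at both.
\begin{itemize}
\item[(D2)] Take a continuous response, $w=(\xi,\xi+\xi_1/n)$, and $\theta_0=(1,2)$ or $(2,1)$. The Kullback--Leibler divergence is $O(1/n)$.
\item[(B1)] Take a binary response and $z=\xi_1$. Let $X=n^{1/4}\xi$ with probability $n^{-1/2}$ and $X=0$ otherwise, and let $\theta_0=(1,1)$ or $(2,1)$. Condition on the design. The laws agree where $X=0$. Elsewhere, under both truths, $y=1\{\xi=1\}$ except with probability $O(e^{-n^{1/4}})$.
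\item[(B2)] Take a binary response, $X=\xi$, $q=\lfloor\sqrt n\rfloor$ and $z=O(\xi_1,\dots,\xi_q)^\top$, where $O$ is orthogonal with first column $q^{-1/2}\mathbf 1$. For $\gamma_0=\mathbf 1$ and for $\gamma_0=2\cdot\mathbf 1$, we have $y=1\{\xi_1=1\}$ except with probability $O(e^{-\sqrt q})$.
\item[(B3)] Take a binary response and the inverse-Wishart prior. Let $w$ be $(\xi,0)$ or $(0,\xi)$ with equal probability, and $C_0=\gamma_0=F_{s_0}^{-1}(3/4)$. The data law does not depend on $s_0$, although the coefficients tend to infinity with $s_0$.
\end{itemize}
\end{example}

\begin{example}[The first term of $\kappa_n$]\label{ex:small}
Take a continuous response, a design of independent signs and $\gamma_0=q^{-1/2}\mathbf 1$. The posterior is inconsistent for $q=1$ and $\tau_0=e^{-n^2}$. It is also inconsistent for $q=\lfloor n/\sqrt{\log n}\rfloor$ and $\tau_0=n^{-2}$.
\end{example}

\begin{example}[The second term of $\kappa_n$]\label{ex:large}
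With the same response and design, the posterior is inconsistent for $q=n^{10}$, $\tau_0=n^{-11}$ and $\gamma_0=e_1$, although (C3) holds.
\end{example}

\begin{example}[The logarithm in (P)]\label{ex:log}
Take a binary response, $d=\lceil e^{n^\alpha}\rceil$ with $0<\alpha<1$, $a_2=1/10$ and $\tau_2=d^{-10}$. There are a design and a truth with two nonzero coefficients such that (C1)--(C3), (D), (B) and $\kappa_n=o(n)$ hold, and the posterior is inconsistent for every $\alpha>1/2$. For every $\alpha<1/2$ it is consistent, by Theorem~\ref{thm:main}.
\end{example}

\section{Discussion}\label{sec:disc}

Under (L), Theorem~\ref{thm:main} gives the conclusion intended by WH at the price of a joint eigenvalue bound, a lower bound on the global scales, and Condition (B) for binary responses. The examples show that these cannot be omitted. They do not show that each is the weakest possible; for instance, (P) may be unnecessary for a dense $\gamma_0$ whose entries are all large.

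Two further limitations remain. For a deterministic design, comparing traces in (D) gives $pd+q\le\sigma^2n$, so the ultrahigh-dimensional case concerns random designs, such as the i.i.d.\ sampling model of WH. Also, we do not know whether the logarithm in (P) is needed for a continuous response when $\Sigma$ is unknown.

\section*{Supplementary material}

Throughout, $n$ is large, and $c,M$ are positive constants, independent of $n$, that may change from line to line. By (C2) and (C3), $\kappa_n\ge c\log n$ and $k_\ell\le\kappa_n$.

\subsection*{S1\quad Three lemmas}

Let $\bar\E=\int\E_\vartheta\,d\Pi(\vartheta)$ denote prior predictive expectation, and let
\[
U_r=\{\vartheta:\max_k\|\theta_k-\theta_{0k}\|\le r,\ \|\Sigma-\Sigma_0\|_F\le1/n\}.
\]

\begin{lemma}[Change of measure]\label{lem:cs}
Under {\rm(D1)}, for every $r>0$ and every statistic $0\le f\le1$,
\[
\E_0f\le Ke^{-n/\sigma}+\bigl\{e^{M(1+nr^2)}\,\bar\E f/\Pi(U_r)\bigr\}^{1/2}.
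\]
\end{lemma}

\begin{proof}
Choose $\vartheta\in U_r$ with $\E_\vartheta f\le\bar\E f/\Pi(U_r)$. Given $W$, let $\phi$ and $\phi_0$ be the Gaussian densities of $\Theta$ under $\vartheta$ and under the truth. With $\Delta_i=(w_i^\top(\theta_k-\theta_{0k}))_k$,
\[
\int\frac{\phi_0^2}{\phi}
=\Bigl\{\frac{(\det\Sigma)^2}{\det\Sigma_0\,\det(2\Sigma-\Sigma_0)}\Bigr\}^{n/2}
\exp\Bigl\{\sum_i\Delta_i^\top(2\Sigma-\Sigma_0)^{-1}\Delta_i\Bigr\}.
\]
By (D1), this is at most $e^{M(1+nr^2)}$ outside an event of probability $Ke^{-n/\sigma}$. The function $h=\E(f\mid W,\Theta)\in[0,1]$ does not depend on the parameter, and Cauchy--Schwarz gives $(\int h\phi_0)^2\le\int(\phi_0^2/\phi)\int h\phi$. Take square roots and average over $W$, using Jensen's inequality.
\end{proof}

The density of $\lambda$ in \eqref{row} is of order $\lambda^{-a-1}$ on $[1,\infty)$. This has three consequences. First, let $V\ge0$ be independent of $\lambda$, with $\E V=1$ and $\E V^2\le3$. Then $\E V^a\le1$, and $P(V\ge1/2)\ge1/12$ by the Paley--Zygmund inequality. Hence
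\begin{equation}\label{tail}
P(\lambda V>t)\le Mt^{-a}\quad(t>0),\qquad P(\lambda V>t)\ge ct^{-a}\quad(t\ge1).
\end{equation}
Second, restricting to $1\le\tau\lambda\le2$ shows that
\begin{equation}\label{dens}
\text{a row has density at least $c\tau^a$ on any fixed bounded set.}
\end{equation}
Third, $\E\log(1+x\lambda)=\int_0^\infty P(x\lambda>t)(1+t)^{-1}dt\le Mx^a$, since $0<a<1$. By Jensen's inequality, for all $x>0$,
\begin{equation}\label{lap}
\E e^{-x\|\mathrm{row}\|^2}\ge\E(1+2x\tau\lambda)^{-R/2}\ge e^{-M(x\tau)^a}.
\end{equation}

\begin{lemma}[Prior mass]\label{lem:mass}
Under {\rm(C1)--(C3)}, each block $G\in\{\gamma_k,A_k,B_k\}$ satisfies
$\Pi(n\|G-G_0\|_F^2\le M\kappa_n)\ge e^{-M\kappa_n}$.
\end{lemma}

\begin{proof}
The prior mean of $e^{-n\|G-G_0\|_F^2}$ is a product over rows. A zero row of $G_0$ contributes at least $e^{-M(n\tau)^a}$, by \eqref{lap}. A nonzero row contributes at least $c\tau^an^{-R/2}\ge\tau^M$, by \eqref{dens} and (C3). So the mean is at least $e^{-M_1\kappa_n}$ for some constant $M_1$, and
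\[
\Pi(n\|G-G_0\|_F^2\le2M_1\kappa_n)\ge e^{-M_1\kappa_n}-e^{-2M_1\kappa_n}\ge e^{-2M_1\kappa_n}.\qedhere
\]
\end{proof}

\begin{lemma}[Few directions]\label{lem:net}
Assume {\rm(C3)} and {\rm(P)}, and fix $\delta\in(0,1)$. There is a nonrandom set $\V$ of $e^{o(n)}$ sparse unit vectors such that $(\theta-\theta_0)/\|\theta-\theta_0\|$ lies within $\delta$ of $\V$ with prior probability at least $1-6e^{-cm}$.
\end{lemma}

\begin{proof}
Let $T_1,\dots,T_J$ be i.i.d.\ with the tails \eqref{tail}, and put $\delta'=\delta^2/48$. We claim that, with probability at least $1-2e^{-cm}$, the terms other than the $m$ largest carry at most a fraction $\delta'$ of the sum.

We may assume $J>m$. Take $h=(M_2J/m)^{1/a}$, with $M_2\ge1$ a constant so large that
\[
\E\min(T_j/h,1)\le Mh^{-a}/(1-a)\le m/(2J).
\]
By Chernoff's bound, $\sum_j\min(T_j/h,1)\le m$ with probability at least $1-e^{-cm}$. Then at most $m$ terms exceed $h$, and the rest sum to at most $mh$. For $L\ge1$, the number of terms above $Lh$ is binomial with mean at least $c_1L^{-a}m$, where $c_1$ does not depend on $L$. So the total is at least $c_1L^{1-a}mh/2$ with probability at least $1-\exp(-c_1L^{-a}m/8)$. Since $a<1$, a large constant $L$ proves the claim.

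Condition on $B$. The rows of $C-C_0$ indexed by the zero rows of $A_0$ are i.i.d. Their squared norms are $\tau_1\|B\|_F^2\lambda_jV_j$, where $V_j=\|Bg_j\|^2/\|B\|_F^2$ has mean $1$ and second moment at most $3$. The claim thus applies to them, uniformly in $B$. It applies likewise to the columns indexed by the zero rows of $B_0$, given $A$, and to the entries of $\gamma$ off the support of $\gamma_0$.

In each of these three families, set all but the $m$ largest members to zero. This does not increase the rank, and $k_\ell\le m$, so $\theta-\theta_0$ becomes sparse. It loses at most a fraction $3\delta'$ of its squared norm, so its direction moves by at most $2\sqrt{3\delta'}=\delta/2$.

Finally, let $\V$ be a minimal $\delta/2$-net of the sparse unit vectors, counted as in \citet{cp}. The three supports can be chosen in at most $\{e(1+N/m)\}^{6m}$ ways. Given them, the singular value decomposition writes the matrix part as a product of two factors of bounded Frobenius norm, each of size at most $2m\times2R$. The vectors therefore lie in a Lipschitz image of a ball in dimension $O(m)$, with bounded radius and Lipschitz constant. The volume bound gives
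\[
\log|\V|\le Mm\{\log(en/m)+\log(e+N/n)\}=o(n).\qedhere
\]
\end{proof}

\subsection*{S2\quad Proof of Theorem~\ref{thm:main}}

Steps 1 and 2 prove the main assertion when $\Sigma$ is fixed. Steps 3 and 4 add the inverse-Wishart prior and the last assertion.

\medskip\noindent\emph{Step 1: reduction to a test.}
We have $C-C_0=(A-A_0)B^\top+A_0(B-B_0)^\top$, and $\Pi(\|\Sigma-\Sigma_0\|_F\le1/n)\ge n^{-M}$. By (C2), Lemma~\ref{lem:mass} and $\kappa_n=o(n)$, it follows that $\Pi(U_r)\ge e^{-M\kappa_n}$ for some $r$ with $nr^2=O(\kappa_n)$.

Let $H=\{\|\theta-\theta_0\|>\varepsilon\}$. For any test, apply Lemma~\ref{lem:cs} to $f=1\{\text{accept}\}\,\Pi(H\mid\D)$ and compute $\bar\E f$ by Bayes' rule:
\begin{equation}\label{key}
\E_0\Pi(H\mid\D)\le P_0(\text{reject})+Ke^{-n/\sigma}
+e^{M\kappa_n}\Bigl\{\int_HP_\vartheta(\text{accept})\,d\Pi\Bigr\}^{1/2}.
\end{equation}
On $H$ write $\theta-\theta_0=tv$, with $t>\varepsilon$ and $\|v\|=1$. Take $\V$ from Lemma~\ref{lem:net}, for a small constant $\delta$ that is chosen last. Call $\vartheta\in H$ \emph{regular} if $\|v-v'\|\le\delta$ for some $v'\in\V$.

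It suffices to find a test with error probability at most $e^{-cn}$ under the truth and under every regular $\vartheta$. Indeed, \eqref{key} is then at most $e^{-cm}$, because $\kappa_n=o(m)$. This is summable, since $m/\log n\to\infty$. Hence $\sum_n\Pi(H\mid\D)<\infty$ almost surely.

\medskip\noindent\emph{Step 2: a linear test.}
Reject when
\begin{equation}\label{test}
\max_{v'\in\V}\,(Wv')^\top(y-\mu_0)>bn,
\end{equation}
where $b>0$ is a small constant. For a regular $\vartheta$, put $x=Wv$, $x'=Wv'$ and $\eta=W\theta_0$. Outside an event of probability $5e^{-n/\sigma}$,
\[
n/\sigma\le\|x'\|^2\le\sigma n,\qquad\|x-x'\|^2\le\sigma\delta^2n,
\]
and in the binary case also $\|\eta\|^2\le Mn$ and $x'$ has the property in (B1). We claim that then
\begin{equation}\label{drift}
x'^\top(\mu-\mu_0)\ge2bn
\end{equation}
for all small $\delta$, with $b$ independent of $\delta$.

For a continuous response, the left side is $t\,x'^\top x\ge\varepsilon(1/\sigma-\sigma\delta)n$.

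For a binary response, at most $4\sigma^3\delta^2n$ indices have $|x_i-x_i'|>1/(2\sigma)$, and at most $n/(4\sigma)$ have $|\eta_i|$ above a large constant. So there is a set $I$ of at least $n/(2\sigma)$ indices with $|x_i|\ge1/(2\sigma)$ and $|\eta_i|\le M$. The function $F_{s_0}$ is continuous and strictly increasing, and $t>\varepsilon$. Hence every term of
\[
x^\top(\mu-\mu_0)=\sum_ix_i\{F_{s_0}(\eta_i+tx_i)-F_{s_0}(\eta_i)\}
\]
is nonnegative, and the terms in $I$ exceed a positive constant. Replacing $x^\top$ by $x'^\top$ changes the left side by at most $\sqrt\sigma\,\delta n$. This proves \eqref{drift}.

Given $W$, the $y_i-\mu_i$ are independent and centred, and either bounded by $1$ or $N(0,1+s)$. By Hoeffding's inequality or the Gaussian tail bound, $|x'^\top(y-\mu)|\ge bn$ has probability at most $e^{-cn}$ whenever $\|x'\|^2\le\sigma n$. With \eqref{drift}, this bounds the error under $\vartheta$. With (D1) and a union bound over $\V$, it bounds the error under the truth.

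\medskip\noindent\emph{Step 3: the remaining continuous cases.}
Put $h=1+s_0+\varepsilon^2/(2\sigma)$, and reject when $\|y-\mu_0\|^2>hn$. Under the truth this has probability at most $e^{-cn}$. For any $\beta>0$, Markov's inequality gives
\[
P_\vartheta(\text{accept}\mid W)\le
\exp\Bigl[\beta hn-\frac n2\log\{1+2\beta(1+s)\}-\frac{\beta\|\mu-\mu_0\|^2}{1+2\beta(1+s)}\Bigr].
\]
With $\beta=1/2$, this is at most $e^{-n}$ once $s$ exceeds a large constant. Below that constant, Step~2 applies uniformly in $s$. Rejecting when either test rejects thus handles the inverse-Wishart prior.

If $s=s_0$ and $\|\mu-\mu_0\|^2\ge\varepsilon^2n/\sigma$, the exponent is at most $-n\{\beta\varepsilon^2/(2\sigma)-O(\beta^2)\}$. Under the hypotheses of the last assertion, this test alone therefore has error at most $e^{-cn}$ on all of $H$. Then \eqref{key} is summable as soon as $\kappa_n=o(n)$.

\medskip\noindent\emph{Step 4: a binary response with unknown $\Sigma$.}
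We work on the design event of Step~2. The test \eqref{test} still works, with a smaller $b$, in two cases. The first is $|s-s_0|\le\delta_0$ for a small constant $\delta_0$, because $\sup|F_s-F_{s_0}|\le|s-s_0|^{1/2}$. The second is $t\ge L\sqrt{1+s}$ for a large constant $L$. There $\E|\Lambda+\sqrt s\,g|\le2\sqrt{1+s}$ and Markov's inequality give $|x_i|\,|\mu_i-1\{x_i>0\}|\le(2+|\eta_i|)/L$. Thus
\[
x_i(\mu_i-\mu_{0i})\ge|x_i|\min(\mu_{0i},1-\mu_{0i})-(2+|\eta_i|)/L,
\]
and summing, with the set $I$, gives \eqref{drift} again. Neither $\delta_0$ nor $L$ depends on $\delta$.

In the remaining case, (B3) gives $\|\mu-\mu_0\|^2\ge c_*n$ outside an event of probability $e^{-c_*n}$. Let $\mathcal H$ consist of $\mu_0$ and, for each $v'\in\V$, the $O(n^2)$ indicator vectors of the subsets that half-planes cut from the points $(\eta_i,w_i^\top v')$. Reject also when $|h^\top(y-\mu_0)|>c_*n/4$ for some $h\in\mathcal H$. Since $|\mathcal H|=e^{o(n)}$, Hoeffding's inequality bounds the error under the truth by $e^{-cn}$.

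The vector $\mu'=(F_s(\eta_i+tx_i'))_i$ is an average of such indicators, because $\mu_i'=\int_0^11\{\mu_i'>z\}\,dz$. Acceptance therefore forces $(\mu'-\mu_0)^\top(y-\mu_0)\le c_*n/2$. But $F_s'\le\min\{1/4,(2\pi s)^{-1/2}\}\le(1+s)^{-1/2}$, so $\|\mu'-\mu\|\le L\delta\sqrt{\sigma n}$. Under $\vartheta$ this statistic thus has conditional mean at least $(c_*-L\delta\sqrt\sigma)n\ge3c_*n/4$, for small $\delta$. Hoeffding's inequality completes the proof.\qed

\subsection*{S3\quad Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{prop:empty}]
Choose measurably a unit vector $v$, supported on the first $n+1$ coordinates and orthogonal to every $z_i$. Some nonrandom pair $T$ of these coordinates has $\E\|v_T\|^2\le2/(n+1)$. Let $S$ consist of the other $n-1$. Since $z_i^\top v_S=-z_i^\top v_T$, the Gram matrices on $S$ and $T$ satisfy
\[
\lambda_{\min}(S)\,(1-\|v_T\|^2)\le\lambda_{\max}(T)\,\|v_T\|^2.
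\]
Along a subsequence $\|v_T\|\to0$ almost surely, so the two bounds cannot both hold.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
Markov's inequality gives $P(\|Wv\|^2>\sigma n)\le2^ne^{-\sigma n/M}$. The Paley--Zygmund inequality gives $P(|w_i^\top v|\ge c)\ge c$, and Hoeffding's inequality then yields (B1) and (D2) for large $\sigma$.

For (B3), by Hoeffding's inequality again, it suffices to show that $\E(\mu_1-\mu_{01})^2\to0$ along a sequence of parameters forces $s\to s_0$. We may pass to subsequences freely. Write $w_1^\top\theta_0=bG$ and $w_1^\top\theta=\beta G+\rho G'$, with $G,G'$ independent standard normals and $b\to b_*\in(0,\infty)$. Conditioning on $G$ gives $F_{s+\rho^2}(\beta G)\to F_{s_0}(b_*G)$ in $L^2$. By monotonicity, $\beta>0$ eventually and
\[
(\Lambda+\sqrt{s+\rho^2}\,g)/\beta\longrightarrow(\Lambda+\sqrt{s_0}\,g)/b_*\quad\text{in law}.
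\]
Tightness bounds the coefficients of $\Lambda$ and $g$. The fourth and second cumulants then give $\beta\to b_*$ and $s+\rho^2\to s_0$. Any limit $(s_*,\rho_*)$ satisfies $F_{s_*}(b_*G+\rho_*G')=F_{s_0}(b_*G)$ almost surely. Hence $\rho_*=0$ and $s_*=s_0$.
\end{proof}

\subsection*{S4\quad Proofs for Examples \ref{ex:small}--\ref{ex:log}}

In each case we show that $\E_0\Pi(H\mid\D)\to0$ for a neighbourhood $H$ of the truth of fixed radius. Note that $\bar\E\,\Pi(H\mid\D)=\Pi(H)$.

\medskip\noindent\emph{Example~\ref{ex:small}.}
On $H=\{\|\gamma-\gamma_0\|\le1/4\}$, at least $3q/4$ coordinates have $\gamma_j^2\ge1/(4q)$. By \eqref{tail}, $\Pi(H)\le2^q(Mq\tau_0)^{3q/8}$, so $n^{-1}\log\Pi(H)\to-\infty$ in both cases. Requiring each coordinate of $\gamma,A,B$ to be at most $\sqrt{\tau_\ell}$ in modulus gives $\Pi(U_3)\ge c^{q+2}$. Apply Lemma~\ref{lem:cs} with $r=3$.\qed

\medskip\noindent\emph{Example~\ref{ex:large}.}
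On $H=\{\|\gamma-e_1\|\le1\}$, at most $n^6+1$ coordinates exceed $n^{-3}$ in modulus. By \eqref{tail}, their number is binomial with prior mean at least $cn^{15/2}$. So $\Pi(H)\le\exp(-cn^{15/2})$. Here $\kappa_n=O(n^5)$, and Lemma~\ref{lem:mass} for $\gamma$, together with $\Pi(|AB|\le1)\ge1/2$, gives $\Pi(U_r)\ge e^{-Mn^5}$ for some $r=O(n^2)$. Apply Lemma~\ref{lem:cs}.\qed

\medskip\noindent\emph{Example~\ref{ex:log}.}
Choose $L$ so large that $F_{1+L^2}(1)<F_2(1)$. Let $\chi=1$ if $\xi=1$ and $\chi=L$ otherwise. Take $z=1$ and $X=(\xi,\chi g_2,\dots,\chi g_d)$, with independent standard normals $g_j$. Proposition~\ref{prop:design} applies to this design. Define $\gamma_0$ and $b>0$ by
\[
F_1(\gamma_0+b\xi)=F_{1+\chi^2}(1)\qquad(\xi=\pm1),
\]
and let $C_0=be_1^\top$. Then $\kappa_n=O(n^\alpha+n^{1/10})$, so (P) holds when $\alpha<1/2$.

Now let $\alpha>1/2$. On $H=\{\|C-C_0\|<b/2\}$, the first entry of $B$ has the largest modulus. So $\Pi(H)\le1/d$ by exchangeability. We construct a set of much greater prior mass that explains the data equally well.

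Put $\nu=\lceil\sqrt n\rceil$. For $S\subset\{2,\dots,d\}$ of size $\nu$, let $\theta_S$ have $\gamma=1$ and $C=\nu^{-1/2}\mathbf 1_S^\top$. Its success probability is $\mu_S=F_1(1+\chi G_S)$, with $G_S$ standard normal. Hence $\E(\mu_S\mid\xi)=\mu_0$, the true success probability. The correlation of $G_S$ and $G_{S'}$ is $J/\nu$, where $J=|S\cap S'|$. Expanding in Hermite polynomials gives
\[
0\le\operatorname{Cov}(\mu_S,\mu_{S'}\mid\xi)\le(J/\nu)\operatorname{Var}(\mu_S\mid\xi)\le(J/\nu)\,\mu_0(1-\mu_0).
\]
Let $P_*$ be the uniform mixture of the data laws $P_{\theta_S}$. For independent uniform $S,S'$, we have $P(J=j)\le\{\nu^2/(d-1)\}^j$. The usual second-moment calculation \citep{is} gives
\[
\chi^2(P_*,P_0)=\E_{S,S'}\Bigl\{1+\E\frac{\operatorname{Cov}(\mu_S,\mu_{S'}\mid\xi)}{\mu_0(1-\mu_0)}\Bigr\}^n-1
\le\sum_{j\ge1}\Bigl(\frac{\nu^2e^{n/\nu}}{d-1}\Bigr)^j\to0.
\]

Let $T$ be the union of the balls $\{\|\theta-\theta_S\|\le n^{-2}\}$. These are disjoint and have equal prior mass. Within each ball the data law changes by $O(1/n)$ in total variation. So the prior predictive law given $T$ is within $o(1)$ of $P_0$, and
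\[
\E_0\Pi(H\mid\D)\le o(1)+\Pi(H)/\Pi(T).
\]
To lie in the ball about $\theta_S$, it suffices that $A$ and $\gamma$ be within $n^{-3}$ of $1$, that each $B_j$ with $j\in S$ be within $n^{-3}$ of $\nu^{-1/2}$, and that $\|B_{S^c}\|\le n^{-2}/2$. By \eqref{lap} with $x=n^5$, the last event has probability at least $e^{-M\sqrt n}-e^{-n/4}$. With \eqref{dens}, this yields
\[
\Pi(T)\ge\binom{d-1}{\nu}\Bigl(\frac{c}{n^3d}\Bigr)^{\nu}e^{-M\sqrt n}\ge e^{-M\sqrt n\log n}.
\]
Since $\Pi(H)\le e^{-n^\alpha}$ and $\alpha>1/2$, the ratio $\Pi(H)/\Pi(T)$ tends to zero.\qed

\end{document}
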